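# The Price of the Eigen-gap in Stochastic Power Iteration for PCA and KL-divergence Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound for finite-sum scale invariant problems that already holds for principal component analysis (PCA) with one sample per component. Consider $n$ samples in dimension $d$ with eigen-gap $\Delta$, and divide the features between two players. We show that approximating the leading eigenvector requires $\Omega(n^{3/4}d^{1/4}\Delta^{-1/2})$ bits of communication whenever $\max(d/\Delta,\sqrt d/\Delta^2)\lesssim n\lesssim d/\Delta^2$. Rounds, memory and local computation are unrestricted. Divided by the word length, this bounds the number of inner products used by any stochastic power method, and it matches the best known operation count up to logarithms. Consequently, the exponent $2$ on the eigen-gap in variance-reduced PCA cannot be lowered, which answers a question of Shamir (2015) for all finite-precision inner-product algorithms. The bound extends to arbitrarily good initial iterates and to rank-two nonnegative matrix factorization with the Kullback-Leibler divergence.

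## 1 Introduction

A *finite-sum scale invariant problem* (Kim, Kim and Klabjan, 2023) has the form
$$\max\ f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad x\in\mathbb R^d,\ \|x\|=1,\tag{1}$$
where all $f_i$ are homogeneous of one degree $p$, or all are logarithmically homogeneous. The basic example is PCA, with $f_i(x)=(z_i^Tx)^2$ and covariance matrix $\Sigma=\frac1n\sum_i z_iz_i^T$. Its difficulty is governed by the eigen-gap $\Delta=1-\lambda_2/\lambda_1$ of $\Sigma$.

The purpose of variance reduction in (1) is to make the sample size and the eigen-gap contribute additively to the cost. We count inner products in $\mathbb R^d$ and ignore logarithms. Power iteration uses $n/\Delta$ of them and the Lanczos method uses $n/\sqrt\Delta$. Variance-reduced methods use $n+\sigma^2/\Delta^2$, where $\sigma^2$ is a variance parameter (Shamir, 2015; Garber and Hazan, 2015; Kim and Klabjan, 2020). Garber et al. (2016) obtain this bound with $\sigma^2=\operatorname{tr}\Sigma/\lambda_1\le d$. For $n\le d/\Delta^2$, their accelerated method uses at most
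$$n^{3/4}d^{1/4}\Delta^{-1/2}.\tag{2}$$
Kim, Kim and Klabjan (2023) bring variance reduction to the whole class (1) through stochastic scale invariant power iteration (S-SCI-PI), and apply it to KL-divergence nonnegative matrix factorization (KL-NMF).

How far can this decoupling go? For strongly convex sums of convex functions, the additive term is linear in the condition number. Shamir (2015, Section 5) therefore asked whether the inverse square of the eigen-gap can be replaced by its inverse, or is necessary.

Existing lower bounds do not decide the question.

- The bound of Simchowitz, El Alaoui and Recht (2018) concerns products with the full matrix, so it does not cover methods that sample rows.
- Zhou and Gu (2019) obtain an $n^{3/4}$ bound for linear-span methods on sums of general nonconvex components. No such gradient-oracle bound can hold for unrestricted PCA algorithms. The gradient of $(z_i^Tx)^2$ at a generic point reveals $\pm z_i$, so $n$ queries reveal the whole problem.
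- The round lower bounds of Arjevani and Shamir (2015) and Chen, Luo and Zhang (2017) for iterative distributed optimization restrict the form of the iterates.

We measure the information that has to pass between two halves of the *features*. Each inner product moves a constant number of words across this cut, whichever sample or stored vector it involves. This leads to three results.

- We prove that PCA requires (2) bits of communication, up to a constant, in the range stated in the abstract. Thus the operation count of Garber et al. is optimal there up to logarithms and the word length.
- We deduce that no finite-precision inner-product algorithm has cost $\tilde O(n+\mathrm{poly}(d)\,\Delta^{-a})$ with $a<2$. The obstruction persists for local convergence and for every degree of scale invariance.
- We prove the same communication bound for KL-NMF with inner dimension two. It holds even if the subproblems for one factor are solved exactly at no cost.

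Section 2 specifies the algorithms covered, and Section 3 develops the lower bound. Section 4 treats KL-NMF. All proofs are in the appendix.

## 2 Algorithms

Let $Z\in\mathbb R^{n\times d}$ have rows $z_i^T$, where $d=2r$ is even. Let $x^*$ be a unit leading eigenvector of $\Sigma=Z^TZ/n$. We write $\mathcal P(n,d,\Delta)$ for the set of matrices satisfying
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad 1-\lambda_2/\lambda_1\ge\Delta,\qquad \max_i\|z_i\|^2\le16(d+\log n).$$

In a *protocol*, Alice holds the first $r$ columns of $Z$ and Bob holds the rest. They share random bits and exchange at most $S$ bits in any number of rounds. Alice then outputs $x_A\in\mathbb R^r$ and Bob outputs $x_B\in\mathbb R^r$. The protocol *solves PCA* on a set of matrices if, for each of them, with probability at least $2/3$ the vector $x=(x_A,x_B)$ is nonzero and
$$(x^Tx^*)^2\ge\tfrac34\|x\|^2.\tag{3}$$

An *inner-product algorithm* reads the rows $z_i$ in any adaptive order and stores any number of vectors in $\mathbb R^d$ and scalars. It may compute arbitrarily with scalars, and apply arbitrary coordinate-wise operations to vectors with scalars as parameters. It obtains scalars from vectors only through inner products, accumulated over the coordinates in $b$-bit arithmetic.

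This class contains power iteration, the Lanczos method, Oja's method, momentum methods (Xu et al., 2018) and the variance-reduced methods above. Any batch size and any sampling rule are allowed.

An algorithm with $T$ inner products gives a protocol with $O(Tb)$ bits. Each player keeps half of every vector and a copy of every scalar. For an inner product, Alice sends her partial sum, and Bob finishes the sum and returns it.

## 3 Complexity Analysis

Let $C_0$ be a sufficiently large absolute constant. We assume that
$$\max\left\{\frac{C_0d}{\Delta},\ \frac{\sqrt d}{\Delta^2}\right\}\le n\le\frac{d}{C_0\Delta^2},\qquad\text{and put}\qquad\kappa=\left(\frac d{n\Delta^2}\right)^{1/4}.\tag{4}$$
The quantity (2) equals $n\kappa$, so $\kappa$ is a number of passes over the data. Condition (4) is equivalent to
$$\kappa^4\ge C_0,\qquad n/d\ge C_0^2\kappa^4,\qquad d\ge\kappa^8.\tag{5}$$
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. Logarithms are natural.

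We first describe the hard instance. Put
$$\eta=\sqrt2/\kappa,\qquad\beta=1+\eta,\qquad\tau=\sqrt{r/n},\qquad\rho=\beta\tau.$$
Draw $u,v$ independently and uniformly from the unit sphere of $\mathbb R^r$. Given them, draw $A,B\in\mathbb R^{n\times r}$ whose row pairs $(a_i,b_i)$ are independent centered Gaussian vectors with
$$E[a_ia_i^T]=E[b_ib_i^T]=I,\qquad E[a_ib_i^T]=\rho uv^T.$$
Each player whitens their own half. With $T_A=(A^TA/n)^{1/2}$ and $T_B=(B^TB/n)^{1/2}$, we set
$$Z=[\,AT_A^{-1},\ BT_B^{-1}\,],\qquad\Sigma=\begin{pmatrix}I&\Gamma\\ \Gamma^T&I\end{pmatrix},\qquad\Gamma=\tfrac1nT_A^{-1}A^TBT_B^{-1}.$$
Then $x^*=(\phi,\psi)/\sqrt2$, where $(\phi,\psi)$ is the leading singular pair of $\Gamma$.

The correlation $\rho$ lies just above the spectral transition of canonical correlation analysis (Bao et al., 2019). The use of a nearly critical spike follows Simchowitz, El Alaoui and Recht (2018). Let $\lambda^\circ=1+\tau(\beta+1/\beta)$ and
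$$\mathcal Z=\{Z\in\mathcal P(n,d,\Delta):|\lambda_1-\lambda^\circ|\le\Delta/50\}.$$

**Lemma 1.** *With probability at least $0.9$, we have $Z\in\mathcal Z$ and $(\phi^Tu)(\psi^Tv)\ge\eta/2$.*

Consider a deterministic protocol, padded to have exactly $S$ bits. Let $\Pi_t$ be its first $t$ bits. We measure progress by what each player knows about their own hidden direction:
$$J_t=I(u;A,\Pi_t)+I(v;B,\Pi_t).$$
Each of $A$ and $B$ alone is standard Gaussian and independent of $(u,v)$, so $J_0=0$. The next lemma gives the level that a successful protocol must reach.

**Lemma 2.** *If a protocol solves PCA on $\mathcal Z$, then its random bits can be fixed so that $J_S\ge r\eta/32-1$.*

The two halves are correlated only through $Au$ and $Bv$. The players can therefore learn only if the transcript is informative about these vectors. The quantitative form rests on the interactive data processing inequality of Hadar, Liu, Polyanskiy and Shayevitz (2019).

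**Lemma 3.** *For every $t$,*
$$J_t\le\rho^2\big[I(Au;\Pi_t\mid u,v)+I(Bv;\Pi_t\mid u,v)\big].$$

The main step is an inequality in the opposite direction. Alice can describe $Au$ only to the extent that she knows $u$. Moreover, she needs on the order of $n$ bits to make full use of knowledge that she has just acquired.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, if $t\le n\kappa$ and $t\le t'\le t+c_0n$, then*
$$I(Au;\Pi_{t'}\mid u,v)\le\frac nr\cdot\frac{I(u;A,\Pi_t)+I(u;A,\Pi_{t'})}2+\frac{Cn}{\kappa^2}.$$
*The corresponding inequality holds for Bob.*

Two features of this bound matter. The coefficient $n/r$ cancels $\rho^2$ up to the factor $\beta^2\approx1$, and half of the weight falls on the earlier time $t$.

The difficulty is that $\Pi_t$ may contain many more than $n$ bits. We neutralize them by revealing $A$ on a small subspace spanned by posterior samples of $u$. This step is related in spirit to density restoration in lifting theorems (Göös, Pitassi and Watson, 2017).

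Combining Lemmas 3 and 4 gives a recurrence.

**Lemma 5.** *If $t\le n\kappa$ and $t\le t'\le t+c_0n$, then $J_{t'}\le(1+6\eta)J_t+Cr/\kappa^2$.*

By this recurrence, reaching the level in Lemma 2 takes on the order of $\kappa$ blocks of $c_0n$ bits.

**Theorem 6.** *Under (4), every protocol that solves PCA on $\mathcal P(n,d,\Delta)$, or only on its subset $\mathcal Z$, uses*
$$S\ge c\,n^{3/4}d^{1/4}\Delta^{-1/2}$$
*bits. Every inner-product algorithm that does so with $b$-bit words uses at least $c\,n^{3/4}d^{1/4}\Delta^{-1/2}/b$ inner products.*

Taking $d$ to be a small power of $n$ determines the exponent in the decoupled bound.

**Corollary 7.** *Fix $a<2$ and $a'\ge0$. No inner-product algorithm solves PCA on all the classes $\mathcal P(n,d,\Delta)$ with*
$$(n+d^{a'}\Delta^{-a})\cdot\operatorname{polylog}(nd/\Delta)$$
*inner products on words of $\operatorname{polylog}(nd/\Delta)$ bits.*

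Shamir normalizes the rows to have norm at most one and uses the absolute gap $g=\lambda_1-\lambda_2$. After this rescaling, every matrix in $\mathcal P(n,d,\Delta)$ has $g\ge\Delta/(32(d+\log n))$. Corollary 7 therefore excludes the cost $\tilde O(n+g^{-a})$ for every $a<2$.

The guarantee of S-SCI-PI is local, so it is natural to ask whether a good initial iterate removes the obstruction. It does not. Here the optimality gap of a nonzero vector is its squared sine to the leading eigenvector, and $e_0$ is the first coordinate vector of $\mathbb R^{d+1}$.

**Corollary 8.** *Assume (4) and fix any $\Delta_0>0$. Consider matrices with $n+\lceil n/d\rceil$ rows and $d+1$ columns, with squared row norms at most $16(d+\log n)$ and eigen-gap at least $\Delta$, for which $e_0$ has optimality gap at most $\Delta_0$. Alice holds the first $r+1$ columns.*

*Suppose that on each such matrix a protocol outputs, with probability at least $1-1/d$, a nonzero vector of norm at most one whose optimality gap is at most $d^{-3}$ times that of $e_0$. Then it uses at least $cn\kappa/\log d$ bits.*

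These results apply to every degree of scale invariance. Take $f_i(x)=(z_i^Tx)^2\|x\|^{p-2}$ for $p>0$, and $f_i(x)=(z_i^Tx)^2/\|x\|^2+\log\|x\|$ in the additive case. On the sphere this is the same problem, and a component gradient costs two inner products.

## 4 Application: KL-divergence NMF

Given a nonnegative matrix $V$, KL-NMF minimizes
$$D_{KL}(V\|WH)=\sum_{i,j}\Big[V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}-V_{ij}+(WH)_{ij}\Big]$$
over nonnegative factors with inner dimension $K$. Let $D_K$ be the optimal value. We take $K=2$ and measure the error relative to the possible improvement over the rank-one fit.

**Corollary 9.** *Assume (4), and divide the columns of $V\in[\frac12,\frac32]^{2n\times2d}$ equally between the players. Suppose that for every such $V$, with probability at least $2/3$, a protocol ends with both players knowing $H\in\mathbb R_+^{2\times2d}$ such that, for some $W\ge0$,*
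$$D_{KL}(V\|WH)-D_2\le\frac\Delta8\,(D_1-D_2).$$
*Then the protocol uses at least $c\,n^{3/4}d^{1/4}\Delta^{-1/2}$ bits.*

### 4.1 Related Algorithms

Let both players store $W$, and let each store the columns of $H$ that correspond to their columns of $V$. For fixed $W$, the objective separates over the columns of $H$. Updating $H$ therefore needs no communication, even if it is minimized exactly.

The gradient and Hessian with respect to one row of $W$ are sums over columns, and cost $O(1)$ words for $K=2$. This covers multiplicative updates (Lee and Seung, 2001), coordinate descent, projected gradient descent, and the full-batch and stochastic scale invariant iterations. Sending $H$ at the end costs $4d$ words.

By Corollary 9, every such method needs $\Omega(n\kappa/b)-O(d)$ row updates of $W$ in the worst case. A faster solver for the subproblem in $H$ cannot reduce this number.

### 4.2 Practical Considerations

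The bounds count bits and inner products. They give running-time bounds when an inner product costs on the order of $d$ operations. They are not running-time bounds for methods that combine many inner products through fast matrix multiplication.

Under element-wise sampling, each sampled entry may count as a row update. Corollary 9 is therefore most informative for methods that process whole rows.

## 5 Final Remarks

We have shown that the inverse square of the eigen-gap in variance-reduced power methods is necessary. The reason is the amount of information that must move between features, so no choice of step size, momentum, sampling rule or memory avoids it.

In the range (4), the bound matches the best known operation count up to logarithms and the word length. Our proof does not reach $n<C_0d/\Delta$, and it does not determine the optimal dependence on the target accuracy.

## Appendix A. Known Inequalities

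We write $\gamma$ for the standard Gaussian law of the appropriate shape. For a random matrix $N$ and side information $\mathcal W$, let
$$D(N\mid\mathcal W)=E\,\mathrm{KL}(\operatorname{law}(N\mid\mathcal W)\,\|\,\gamma).$$
The chain rule gives
$$\begin{aligned}D(N\mid\mathcal W,\mathcal W')&=D(N\mid\mathcal W)+I(N;\mathcal W'\mid\mathcal W),\\ D(N,N'\mid\mathcal W)&=D(N\mid\mathcal W)+D(N'\mid N,\mathcal W).\end{aligned}\tag{6}$$
In particular, conditioning can only increase $D$. We also use the Donsker-Varadhan inequality
$$E_\nu F\le\mathrm{KL}(\nu\|\pi)+\log E_\pi e^F.\tag{7}$$

For fixed unit vectors $w_i$, the Gaussian entropy form of the Brascamp-Lieb inequality (see Carlen and Cordero-Erausquin, 2009) states that
$$\sum_i\mathrm{KL}(\operatorname{law}(Nw_i)\|\gamma)\le\Big\|\sum_iw_iw_i^T\Big\|\,\mathrm{KL}(\operatorname{law}(N)\|\gamma).\tag{8}$$
Indeed, the relative score of $Nw_i$ is a conditional expectation of the relative score of $N$ applied to $w_i$. This proves (8) for relative Fisher information, and integration along the Ornstein-Uhlenbeck flow gives (8).

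For an $n\times r$ standard Gaussian matrix with $n\ge r$, we have $E\,s_{\min}\ge\sqrt n-\sqrt r$. With probability at least $1-2e^{-s^2/2}$, all its singular values lie within $\sqrt r+s$ of $\sqrt n$ (Davidson and Szarek, 2001).

The following inequality is due to Hadar et al. (2019), building on Liu, Cuff and Verdú (2017). We include a proof of the form that we use.

**Lemma 10.** *Let $(X_i,Y_i)_{i\le n}$ be independent standard Gaussian pairs with correlation $\rho\in[0,1)$. Let $\Pi$ be the transcript of a finite protocol with private randomness on inputs $X$ and $Y$. Then*
$$R:=I(X;Y)-I(X;Y\mid\Pi)\le\rho^2\,[I(X;\Pi)+I(Y;\Pi)].$$

*Proof.* Put $L=I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$. The chain rule gives
$$R=I(X;\Pi)+I(Y;\Pi)-I(X,Y;\Pi),\qquad L=I(X,Y;\Pi)-R.$$
It suffices to prove $(1-\rho^2)R\le\rho^2L$, because this is equivalent to $(1+\rho^2)R\le\rho^2[I(X;\Pi)+I(Y;\Pi)]$.

*One pair of signs.* Let $X,Y$ be uniform signs with correlation $\rho$. Given a prefix of the transcript, their law is proportional to $f(x)g(y)(1+\rho xy)$. Write its entries as $p_{\pm\pm}$, and put $s=\sqrt{p_{++}p_{--}}$ and $s'=\sqrt{p_{+-}p_{-+}}$.

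By the Cauchy-Schwarz inequality, the product of the row sums and the product of the column sums are each at least $(s+s')^2$. Unless a marginal is degenerate, the correlation is therefore at most $(s-s')/(s+s')=\rho$.

This bound holds for every choice of $f$. With the channel from $X$ to $Y$ fixed, it says exactly that $H(Y)-\rho^2H(X)$ has nonnegative second derivative in $P(X=1)$. By Jensen's inequality, Alice's next bit $M$ satisfies $I(M;Y)\le\rho^2I(M;X)$ given the prefix. The same holds for Bob's bits with the roles exchanged. Summing over the bits gives $R\le\rho^2I(X,Y;\Pi)$, that is, $(1-\rho^2)R\le\rho^2L$.

*Many pairs of signs.* Given $\mathcal W_i=(X_{<i},Y_{>i})$, the transcript is that of a protocol on $(X_i,Y_i)$, since each player can privately sample their missing coordinates. We have
$$I(X;Y\mid\Pi)\ge\sum_iI(X_i;Y_i\mid\Pi,\mathcal W_i),$$
$$I(X;\Pi\mid Y)=\sum_iI(X_i;\Pi\mid X_{<i},Y)\ge\sum_iI(X_i;\Pi\mid Y_i,\mathcal W_i),$$
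and likewise for $I(Y;\Pi\mid X)$. The second inequality uses that $X_i$ is independent of $Y_{<i}$ given $(Y_i,\mathcal W_i)$. Summing the one-pair inequality gives $(1-\rho^2)R\le\rho^2L$.

*Gaussian inputs.* For each coordinate, take normalized sums of $m$ pairs of signs. Add private noise that is uniform on a lattice cell, and run the protocol on the results. By the local central limit theorem, these inputs converge to $(X,Y)$ in total variation.

Conditioning $\Pi$ on a player's signs is the same as conditioning on that player's cell. Since $\Pi$ has a fixed finite alphabet, its conditional entropies are uniformly continuous in total variation. Under the Gaussian law, conditional probabilities given cells converge in $L^1$ as the mesh tends to zero. Hence $R$ and $L$ converge to their Gaussian values. ∎

## Appendix B. Proofs

By (5), we may assume throughout that $\eta\le0.1$, that $\tau$ is small and that $r$ is large.

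**Proof of Lemma 1.** We can write
$$B=\rho Auv^T+N\big(I-(1-\sqrt{1-\rho^2})vv^T\big),$$
where $N$ is standard Gaussian and independent of $(A,u,v)$. Then $G=T_A^{-1}A^TN/\sqrt n$ is an $r\times r$ standard Gaussian matrix independent of $(u,v)$, and
$$\Gamma/\tau=\Big[\beta T_Auv^T+r^{-1/2}G\big(I-(1-\sqrt{1-\rho^2})vv^T\big)\Big]T_B^{-1}.$$
With probability at least $0.99$, we have $\|T_A-I\|\le2\tau$, $\|T_B-I\|\le2\tau$ and $\|G\|\le3\sqrt r$. In that case,
$$\|\Gamma/\tau-\beta uv^T-G/\sqrt r\|\le C\tau.$$

We tridiagonalize $G$ by Householder reflections, as in Dumitriu and Edelman (2002). Start with bases whose first vectors are $u$ and $v$. Rotate the remaining rows to reduce the first column, and rotate the remaining columns to reduce the first row. The trailing block is again standard Gaussian, so we can repeat.

The resulting matrix has standard normal diagonal entries, and $\chi_{r-j}$ entries in positions $(j,j+1)$ and $(j+1,j)$. Let $F$ be the symmetric tridiagonal matrix with zero diagonal and $F_{j,j+1}=\sqrt{1-j/r}$. By Gaussian concentration and a union bound, with probability at least $0.98$ we have, in the new bases,
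$$\|\Gamma/\tau-(F+\beta e_1e_1^T)\|\le C\big(\tau+\sqrt{(\log r)/r}\big)\le\eta^2/200.\tag{9}$$
The last step follows from (5).

For $\theta\ge1$, the positive vector $w_j=\theta^{1-j}$ satisfies $(F+\theta e_1e_1^T)w\le(\theta+1/\theta)w$ entrywise. Hence
$$\|F+\theta e_1e_1^T\|\le\theta+1/\theta.\tag{10}$$
For $\theta=\beta$, the Rayleigh quotient of $w$ is at least
$$(1-\beta^{-2})\Big[\beta+2\sum_{j\ge1}(1-j/r)\beta^{1-2j}\Big]\ge\beta+\frac1\beta-\frac2{r\eta},$$
and $2/(r\eta)\le\eta^2/200$.

Let $s_1\ge s_2$ be the two largest singular values of $\Gamma$. Using (9), and (10) with $\theta=\beta$ and $\theta=1$, we obtain
$$|s_1/\tau-\beta-1/\beta|\le\eta^2/100,\qquad s_2/\tau\le\|\Gamma/\tau-\eta uv^T\|\le2+\eta^2/100.$$
Note that $\beta+1/\beta\ge2+0.9\eta^2$ and $\eta^2\tau=\sqrt2\Delta$. The eigenvalues of $\Sigma$ are $1\pm s_j$. Therefore $|\lambda_1-\lambda^\circ|\le\Delta/50$ and $\lambda_1-\lambda_2\ge1.2\Delta$, and all eigenvalues lie in $[0.9,1.1]$. Moreover,
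$$\eta(\phi^Tu)(\psi^Tv)\ge s_1/\tau-\|\Gamma/\tau-\eta uv^T\|\ge0.88\eta^2.$$

Finally, with probability at least $0.98$, all rows of $A$ and $B$ have squared norm at most $2r+4\log(100n)$. Since $\|T_A^{-1}\|^2$ and $\|T_B^{-1}\|^2$ are at most $2$, this gives the required bound on the rows of $Z$. ∎

**Proof of Lemma 2.** Let $\mathcal E$ be the event that (3) and the conclusion of Lemma 1 both hold. By averaging, we can fix the random bits so that $P(\mathcal E)\ge0.6$.

We first establish a symmetry. Let $P$ be the law of $(u,v,A,B)$, and let $Q$ be the product of its four marginals. The density $dP/dQ$ is a function of $\|Au\|$, $\|Bv\|$ and $(Au)^TBv$. It is therefore a function of
$$\|T_Au\|,\qquad\|T_Bv\|,\qquad u^TT_A\Gamma T_Bv.$$
Under $Q$, the matrices $T_A,T_B,Z$ are independent, and the laws of $T_A$ and $T_B$ are invariant under orthogonal conjugation.

The reflections $O=I-2\phi\phi^T$ and $O'=I-2\psi\psi^T$ satisfy $O\Gamma O'=\Gamma$. Averaging $dP/dQ$ over $T_A$ and $T_B$ shows that, under $P$ and given $Z$, the pairs $(u,v)$ and $(Ou,O'v)$ have the same law. This map preserves $\mathcal E$.

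Let $\hat x_A,\hat x_B$ be the outputs scaled to unit length, chosen arbitrarily if an output is zero. They are functions of $Z$. We have
$$(\hat x_A^Tu)^2+(\hat x_A^TOu)^2\ge2(\hat x_A^T\phi)^2(\phi^Tu)^2,$$
and the same holds for Bob.

On $\mathcal E$, the numbers $\alpha=x_A^T\phi/\|x\|$ and $\alpha'=x_B^T\psi/\|x\|$ satisfy $(\alpha+\alpha')^2\ge3/2$ and $\alpha^2+\alpha'^2\le1$. Thus $2\alpha\alpha'\ge1/2$, and
$$E\big[(\hat x_A^Tu)^2+(\hat x_B^Tv)^2\big]\ge E\big[1_{\mathcal E}\big(\alpha^2(\phi^Tu)^2+\alpha'^2(\psi^Tv)^2\big)\big]\ge\eta/8.$$

For a fixed unit vector $w$ and uniform $u$, comparison of moments with a standard normal gives $E\exp(r(w^Tu)^2/4)\le\sqrt2$. Applying (7) given $(A,\Pi_S)$ yields
$$\tfrac r4E(\hat x_A^Tu)^2\le I(u;A,\Pi_S)+\tfrac12.$$
Adding Bob's inequality finishes the proof. ∎

**Proof of Lemma 3.** With $P$ and $Q$ as above,
$$I(u,v;A,B)\le\mathrm{KL}(P\|Q)=I(Au;Bv\mid u,v)=-\tfrac n2\log(1-\rho^2)\le2r.\tag{11}$$

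Write $\Pi=\Pi_t$. Each value of $\Pi$ corresponds to a product set of inputs. Hence, under $Q$ and given $\Pi$, the four variables remain independent, and $u,v$ remain uniform. It follows that
$$\begin{aligned}\mathrm{KL}(P\|Q)&\ge E\,\mathrm{KL}\big(P(\cdot\mid\Pi)\,\|\,Q(\cdot\mid\Pi)\big)\\&=I(u,A;v,B\mid\Pi)+E\,\mathrm{KL}(P_{u,A\mid\Pi}\|Q_{u,A\mid\Pi})+E\,\mathrm{KL}(P_{v,B\mid\Pi}\|Q_{v,B\mid\Pi})\\&\ge I(Au;Bv\mid u,v,\Pi)+J_t.\end{aligned}$$
Thus $J_t\le I(Au;Bv\mid u,v)-I(Au;Bv\mid u,v,\Pi)$.

Given $(u,v)$, the matrices $A(I-uu^T)$ and $B(I-vv^T)$ are independent of each other and of $(Au,Bv)$. They act as private randomness in a protocol on inputs $Au$ and $Bv$. Lemma 10 now gives the claim. ∎

**Proof of Lemma 4.** Write $\Pi=\Pi_t$ and $\Pi_{t'}=(\Pi,M)$. Put $k=\lceil\kappa^2\rceil$ and $\ell=\lceil\kappa^3\rceil$. By (5),
$$k\ell\log r\le r/\kappa^2,\qquad kr+\sqrt{nr}\le n/\kappa^2.\tag{12}$$

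*Step 1: three estimates on the sphere.* Fix a subspace $\mathcal H\subset\mathbb R^r$ of dimension $h\le k\ell$. For a unit vector $w\notin\mathcal H$, write its projection on $\mathcal H^\perp$ as $e^{-\omega(w)}\bar w$ with $\|\bar w\|=1$.

For a law $\nu$ on the sphere, let $K(\nu)$ be its divergence from the uniform law. Let $K_\omega(\nu)$ and $K_\perp(\nu)$ be the corresponding divergences for the laws of $\omega(w)$ and $\bar w$. These two variables are independent under the uniform law, so
$$K_\omega(\nu)+K_\perp(\nu)\le K(\nu).\tag{13}$$

Under the uniform law and for $h>0$, the variable $e^{-2\omega}$ is $\mathrm{Beta}(\frac{r-h}2,\frac h2)$. Writing $\mathsf G$ for the gamma function, we have
$$E\,e^{(r-h-4)\omega}=\frac{\mathsf G(r/2)}{\mathsf G(2+h/2)\,\mathsf G((r-h)/2)}\le r^h.$$
Hence (7) gives the following bound, which is trivial for $h=0$:
$$(r-h-4)\,E_\nu\omega\le K_\omega(\nu)+h\log r.\tag{14}$$

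For $k\le r$ independent uniform unit vectors in a space of dimension at least $r/2$, the matrix with these rows has norm at most $C+s$ with probability at least $1-2e^{-crs^2}$ (Vershynin, 2018, Theorem 4.6.1). So under the uniform law, $E\exp(cr\|\sum_i\bar w_i\bar w_i^T\|)\le e^{Cr}$ for a smaller $c$. By (7), independent samples $w_1,\dots,w_k$ from $\nu$ satisfy
$$E\Big\|\frac1k\sum_{i=1}^k\bar w_i\bar w_i^T\Big\|\le C_1\Big(\frac1k+\frac{K_\perp(\nu)}r\Big)\tag{15}$$
for an absolute constant $C_1\ge1$. We set $c_0=1/(2C_1)$.

*Step 2: neutralizing the old transcript.* Let $\nu=\operatorname{law}(u\mid A,\Pi,M)$. By (11), $EK(\nu)=I(u;A,\Pi_{t'})\le2r$. Put $u_1=u$ and draw $u_2,\dots,u_k$ independently from $\nu$. The tuple $U=(u_1,\dots,u_k)$ then has law $\nu^{\otimes k}$ given $(A,\Pi,M)$.

With fresh randomness, draw $U^1,\dots,U^\ell$ independently from $\operatorname{law}(U\mid A,\Pi)$. By convexity of divergence, this law has expected divergence at most $2kr$ from the uniform product law. Since $D(A\mid\Pi)=I(A;\Pi)\le t$, equation (6) gives
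$$D(A\mid\Pi,U^1,\dots,U^\ell)\le n\kappa+2\ell kr.$$

These $k\ell$ vectors have a joint density, so they are linearly independent almost surely. Apply Gram-Schmidt to them in order, and let $F^j\in\mathbb R^{r\times k}$ be the block obtained from $U^j$. Data processing and (6) give
$$\sum_{j=1}^\ell D(AF^j\mid AF^{<j},U^{\le j},\Pi)\le n\kappa+2\ell kr.$$
Fix an index $j$ whose term is at most the average. By (12), this term is at most $3n/\kappa^2$. Define
$$\mathcal H=\operatorname{span}(U^{<j}),\qquad\mathcal W=(\Pi,U^{<j},AF^{<j}).$$

Let $F$ be the Gram-Schmidt block of $U$ after projection on $\mathcal H^\perp$. The tuples $(A,\Pi,U^{<j},U^j)$ and $(A,\Pi,U^{<j},U)$ have the same law. Therefore
$$D(AF\mid\mathcal W,U)\le3n/\kappa^2.\tag{16}$$
From now on, $\omega$, $\bar u_i$, $K_\omega$ and $K_\perp$ refer to this random subspace $\mathcal H$.

*Step 3: the effect of the new bits.* Put $\mathcal G=(\mathcal W,U,M)$ and $\Xi=\mathrm{KL}(\operatorname{law}(AF\mid\mathcal G)\|\gamma)$. Let $q$ be the density of $AF$ given $(\mathcal W,U)$ with respect to $\gamma$, and let $\pi(m)=P(M=m\mid\mathcal W,U)$. The density given $\mathcal G$ is at most $q/\pi(M)$, so
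$$\Xi\le\log\frac1{\pi(M)}+E[\log_+q(AF)\mid\mathcal G].$$

By (16) and the inequality $x\log x\ge-1$, the last term has mean at most $3n/\kappa^2+1$. Since $M$ has at most $c_0n$ bits, we have $P(\log(1/\pi(M))>c_0n+s)\le e^{-s}$. Consequently,
$$E(\Xi-c_0n)_+\le3n/\kappa^2+2.\tag{17}$$

Let $\Lambda=\|\frac1k\sum_i\bar u_i\bar u_i^T\|$, so that $\Lambda\le1$. The vectors $\bar u_i$ are determined by $\mathcal G$ and lie in the column space of $F$. Applying (8) given $\mathcal G$, we get
$$\frac1k\sum_iD(A\bar u_i\mid\mathcal G)\le E[\Lambda\Xi]\le c_0n\,E\Lambda+E(\Xi-c_0n)_+.$$

Given $(A,\Pi,M,U^{<j})$, the subspace $\mathcal H$ is fixed and the $u_i$ are independent with law $\nu$. Thus the $k$ terms on the left are equal, and (15) applies to $\Lambda$. Together with (17), this yields
$$D(A\bar u\mid\mathcal G)\le\frac n{2r}EK_\perp(\nu)+\frac{Cn}{\kappa^2}.\tag{18}$$

*Step 4: from $A\bar u$ to $Au$.* We have $Au=AP_{\mathcal H}u+e^{-\omega(u)}A\bar u$. Both $AP_{\mathcal H}u$ and $\omega(u)$ are determined by $\mathcal G$. The conditional differential entropy of $Au$ is therefore that of $A\bar u$ minus $nE\omega(u)$, and
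$$D(Au\mid\mathcal G)=D(A\bar u\mid\mathcal G)+nE\omega(u)+\tfrac12\big(E\|Au\|^2-E\|A\bar u\|^2\big).$$
Here $E\|Au\|^2=n$, while $E\|A\bar u\|^2\ge E\,s_{\min}(A)^2\ge n-2\sqrt{nr}$. By (12) and (18),
$$D(Au\mid\mathcal G)\le nE\omega(u)+\frac n{2r}EK_\perp(\nu)+\frac{Cn}{\kappa^2}.\tag{19}$$

We bound $E\omega(u)$ in two ways. First apply (14) given $(A,\Pi,M,U^{<j})$. Together with (12) and $EK(\nu)\le2r$, it gives $E\omega(u)\le4$, and then
$$rE\omega(u)\le EK_\omega(\nu)+Cr/\kappa^2.$$
Next apply (14) given $(A,\Pi,U^{<j})$. The conditional law of $u$ is now $\operatorname{law}(u\mid A,\Pi)$, because $U^{<j}$ was generated from $(A,\Pi)$ alone. Therefore
$$rE\omega(u)\le I(u;A,\Pi_t)+Cr/\kappa^2.$$

Insert the average of these two bounds in (19) and use (13). This gives
$$D(Au\mid\mathcal G)\le\frac n{2r}\big[I(u;A,\Pi_t)+I(u;A,\Pi_{t'})\big]+\frac{Cn}{\kappa^2}.$$

Finally, $Au$ is standard Gaussian given $(u,v)$, and $\mathcal G$ determines $(u,\Pi_{t'})$. By (6) and (11),
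$$I(Au;\Pi_{t'}\mid u,v)=D(Au\mid u,\Pi_{t'})+I(Au;v\mid u,\Pi_{t'})\le D(Au\mid\mathcal G)+2r.$$
Since $r\le n/\kappa^2$, the lemma follows. ∎

**Proof of Lemma 5.** Since $\rho^2=\beta^2r/n$, Lemmas 3 and 4 give
$$J_{t'}\le\tfrac12\beta^2(J_t+J_{t'})+Cr/\kappa^2.$$
All terms are finite by (11). For $\eta\le0.1$, we have $2-\beta^2\ge3/4$ and $\beta^2/(2-\beta^2)\le1+6\eta$. Rearranging gives the claim. ∎

**Proof of Theorem 6.** Fix the random bits as in Lemma 2. Suppose that $S\le c_1n\kappa$, where $c_1\le c_0/2$ is an absolute constant to be chosen.

Divide the transcript into $m\le1+2c_1\kappa/c_0$ blocks of at most $c_0n$ bits. Since $m\le2\kappa$, we have $(1+6\eta)^m\le e^{17}$. Starting from $J_0=0$, Lemma 5 gives
$$J_S\le Cm\,\frac r{\kappa^2}\le C\Big(\frac1\kappa+c_1\Big)\frac r\kappa.$$
On the other hand, Lemma 2 and (5) give $J_S\ge r/(40\kappa)$. These bounds contradict each other when $c_1$ is small enough and $C_0$ is large enough.

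The statement about inner products follows from the simulation in Section 2. ∎

**Proof of Corollary 7.** We may assume $a\ge0$. Choose $\delta\in(0,1/2)$ with $a'\delta+a/2\le1$. Put $d=2\lceil n^\delta\rceil$ and $\Delta=d^{1/4}n^{-1/2}$.

For large $n$, condition (4) holds and $\kappa=d^{1/8}$. Also, $d^{a'}\Delta^{-a}=O(n)$. The algorithm would give a protocol with $n\operatorname{polylog}n$ bits, whereas Theorem 6 requires $cn^{1+\delta/8}$ bits. ∎

**Proof of Corollary 8.** We use the local protocol to run inverse iteration. Simchowitz (2018) gives a similar reduction in the matrix-vector model.

Let $Z\in\mathcal Z$, and put $\mu=\lambda^\circ+2\Delta$ and $m=\lceil n/d\rceil$. Suppose that the players hold the two halves of a nonzero vector $y$ with $\|y\|\le1$. They prepend a zero column to $Z$ and append $m$ copies of the row $\sqrt{n\mu/m}\,(1,\sigma y^T)$. This requires no communication. Up to scaling, the new covariance matrix is
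$$\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}+\mu\begin{pmatrix}1\\ \sigma y\end{pmatrix}\begin{pmatrix}1\\ \sigma y\end{pmatrix}^T.$$

Its second eigenvalue is at most $\lambda_1$ by interlacing. As $\sigma\to0$, its leading eigenvalue $\mu'$ decreases to $\mu$ and its unit leading eigenvector $x'$ tends to $e_0$, uniformly in $Z$ and $y$. Fix $\sigma>0$ so small that $\mu'-\lambda_1\le2.1\Delta$ and all the hypotheses of the corollary hold.

The vector $x'$ is proportional to $(1/\mu',\ \sigma(\mu'I-\Sigma)^{-1}y)$. The norm of its last $d$ coordinates equals its sine to $e_0$. So when the protocol succeeds, the last $d$ coordinates of its output span a line within angle $O(d^{-3/2})$ of $(\mu'I-\Sigma)^{-1}y$. We take these coordinates as the next $y$.

Let $\theta$ be the angle between $y$ and the hyperplane orthogonal to $x^*$. An exact step multiplies $\tan\theta$ by at least $(\mu'-\lambda_2)/(\mu'-\lambda_1)\ge1.4$. A shared random initial vector has $\tan\theta\ge1/d$ with probability $1-O(d^{-1/2})$.

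With angular errors $O(d^{-3/2})$, each step replaces $\tan\theta$ by at least $\min(1.2\tan\theta,2)$. After $O(\log d)$ calls, $y$ satisfies (3) with probability at least $2/3$. Theorem 6 then gives the bound. ∎

**Proof of Corollary 9.** Given $Z\in\mathcal P(n,d,\Delta)$, put
$$Z'=\begin{pmatrix}Z&-Z\\-Z&Z\end{pmatrix},\qquad V=\mathbf 1\mathbf 1^T+\delta Z'.$$
Each player can form $d$ columns of $V$. We take $\delta>0$ small. In this proof the constants in $O(\cdot)$ may depend on $n$ and $d$, but not on $Z$ or $\delta$.

The rows and columns of $Z'$ sum to zero. Hence the nonzero singular values of $V$ are $\sqrt{4nd}$ and $\delta s_j$, where $s_j^2=4n\lambda_j$.

Every nonnegative $X$ with $D_{KL}(V\|X)\le D_{KL}(V\|\mathbf 1\mathbf 1^T)=O(\delta^2)$ satisfies $X=V+O(\delta)$. For such $X$, Taylor's theorem gives
$$D_{KL}(V\|X)=\tfrac12\|V-X\|_F^2+O(\delta^3).\tag{20}$$

Let $(y,w)$ be the leading singular pair of $Z'$, and put $\alpha=\sqrt{\delta s_1}$. The rank-one truncation of $V$ is $\mathbf 1\mathbf 1^T$. The rank-two truncation is
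$$\tfrac12(\mathbf 1+\alpha y)(\mathbf 1+\alpha w)^T+\tfrac12(\mathbf 1-\alpha y)(\mathbf 1-\alpha w)^T,$$
which is a nonnegative factorization for small $\delta$. By (20) and the Eckart-Young theorem,
$$D_1=\tfrac12\delta^2\sum_{j\ge1}s_j^2+O(\delta^3),\qquad D_2=\tfrac12\delta^2\sum_{j\ge2}s_j^2+O(\delta^3).$$

From $H$, both players compute the same orthonormal vectors $x,x'$ whose span contains the rows of $H$, chosen with $x\perp\mathbf 1$. For every $W$,
$$\|V-WH\|_F^2\ge\|V\|_F^2-\|Vx'\|^2-\|Vx\|^2\ge\delta^2\Big(\sum_js_j^2-\|Z'x\|^2\Big).$$
A successful output has $D_{KL}(V\|WH)\le D_1$, so (20) applies to it. For small $\delta$, we obtain
$$\|Z'x\|^2\ge(1-\Delta/8)s_1^2-O(\delta)\ge(1-\Delta/4)s_1^2.$$

Write $x=(x_1,x_2)$ with $x_1,x_2\in\mathbb R^d$, and put $z=(x_1-x_2)/\sqrt2$. Then $\|z\|\le1$ and $z^T\Sigma z\ge(1-\Delta/4)\lambda_1$. Since $\lambda_2\le(1-\Delta)\lambda_1$, the vector $z$ satisfies (3). The protocol therefore solves PCA, and Theorem 6 applies. ∎
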